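# Coresets for Ill-Conditioned Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for Gaussian mixtures is a weighted subset of a point set in $\mathbb R^d$ that preserves the data-dependent part of the log-likelihood of every mixture with $k$ components. For arbitrary inputs, all known size bounds are at least linear in the ratio $\kappa$ between the largest and smallest covariance eigenvalues. In this paper, we replace this factor by

$$\min\Big\{\kappa,\ \exp\sqrt{2d\,\ln\kappa\,\ln 2k}\Big\},$$

with no assumption on the input and no dependence on its size. We also prove a lower bound that holds for diagonal covariances and for arbitrary data structures. When $k$ is not too small, the logarithms of the two bounds agree up to a constant factor, and in the two main regimes they agree up to a factor $1+o(1)$. In particular, size $\mathrm{poly}(k,\log\kappa)$ is impossible even on the line. Finally, for fixed $k,d\ge2$ we show that the optimal size is polylogarithmic in $\kappa$, with an exponent that must grow with $k$.

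## 1 INTRODUCTION

A coreset replaces a large data set by a few weighted points on which every candidate model has nearly the same loss. A model can then be trained on the coreset, under any constraints or regularizer. Coresets of separate data sets can also be merged, which gives streaming and distributed algorithms. We study how large a coreset must be when the model is a mixture of Gaussians.

A mixture $\theta=(p_i,\mu_i,\Sigma_i)_{i=1}^k$ consists of probabilities, means and covariance matrices. Put

$$q_i(x)=\tfrac12(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i),\qquad Z=\sum_i\frac{p_i}{\sqrt{\det 2\pi\Sigma_i}},\qquad \omega_i=\frac{p_i}{Z\sqrt{\det2\pi\Sigma_i}}.$$

The negative log-likelihood of a point $x$ is $f_\theta(x)-\ln Z$, where

$$f_\theta(x)=-\ln\sum_i\omega_ie^{-q_i(x)}\ \ge 0 .$$

Since $Z$ does not depend on the data, the standard goal is a relative approximation of $\sum_xf_\theta(x)$ [FFK11, LFKF18]. This is also a relative approximation of the negative log-likelihood whenever $Z\le1$. The queries are the mixtures with *condition number* at most $\kappa$, meaning that

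$$\max_i\lambda_{\max}(\Sigma_i)\le\kappa\,\min_i\lambda_{\min}(\Sigma_i).$$

Large $\kappa$ is what allows elongated clusters and clusters of very different sizes, which are the main reasons to prefer a Gaussian mixture to $k$-means.

### 1.1 Related Work

Feldman, Faulkner and Krause [FFK11] introduced coresets for Gaussian mixtures. Lucic et al. [LFKF18] obtained size $O(d^4k^6\kappa^2/\varepsilon^2)$ for eigenvalues in $[\kappa^{-1/2},\kappa^{1/2}]$. Their argument compares the loss with the $k$-means cost and loses a factor $\kappa$ in the total sensitivity. With a sharper sampling theorem it gives size nearly linear in $\kappa$; see the first stage of the construction of Huang, Sudhir and Vishnoi [HSV21]. Recent work of Hu, Huang and Xu [HHX26] treats the different problem of preserving $k$-means costs on data drawn from a mixture.

Feldman, Kfir and Wu [FKW19] allow covariances of any shape, at the price of restricting the input to a bounded integer grid. They reduce to the projective clustering coreset of Edwards and Varadarajan [EV05]. The resulting size is exponential in $d$ and grows with the grid and with the number of points. For unrestricted inputs, projective clustering has no small coresets [Har04].

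Tukan, Wu, Zhou, Braverman and Feldman [TWZBF22] avoided the exponential-size nets of [EV05] by using the John–Löwner ellipsoid and Carathéodory's theorem. This controls one flat with polynomial distortion. They handle several flats by descending through nested subsets of the input, and they remove the distortion by peeling and sensitivity sampling [VX12].

These results leave open how coreset size depends on $\kappa$. Is a linear dependence necessary? Could the size be $\mathrm{poly}(k,d,\log\kappa)$? We know of no earlier sublinear bound for arbitrary inputs, and of no lower bound that excludes the second possibility.

### 1.2 Our Contributions

We show that the answer lies between these extremes. Throughout, $\kappa\ge8$ and $\varepsilon\in(0,1/2]$.

**Theorem 1.1 (Small coresets for ill-conditioned mixtures).** *Every weighted set of $n$ points in $\mathbb R^d$ has an $\varepsilon$-coreset of size*

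$$\frac{\mathrm{poly}(k,d,\ln\kappa)}{\varepsilon^2}\cdot\min\Big\{\kappa,\ \exp\sqrt{2d\,\ln\kappa\,\ln2k}\Big\}.$$

*It can be computed with constant probability in time $O(nkd)+(kd\kappa/\varepsilon)^{O(d)}$.*

Let $N(k,d,\kappa)$ be the worst-case size of a smallest $\frac12$-coreset. For $k\geq2$, write

$$c=\log_k\kappa,\qquad \gamma=\min\{c,\sqrt{2dc}\},\qquad \gamma_-=\max\Big\{\min\{c,d\},\ \sqrt{2dc+4d^2}-2d\Big\}.$$

**Theorem 1.2 (Lower bound).** *For every integer $J$ with $1\le J\le\min\{\gamma_--2,\ k/8\}$,*

$$N(k,d,\kappa)\ge\tfrac12\lfloor k/(4J)\rfloor^J .$$

*This holds for unweighted inputs and diagonal covariances. Any data structure with the same approximation guarantee needs $\Omega(\lfloor k/(4J)\rfloor^J)$ bits.*

**Corollary 1.3 (Optimal dependence on $\kappa$).** *Let $\gamma\to\infty$, with $d\le k^{O(1)}$ and $\gamma\le k^{1-\zeta}$ for a constant $\zeta>0$. Then*

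$$\ln N(k,d,\kappa)=\Theta\Big(\min\big\{\ln\kappa,\ \sqrt{d\ln k\ln\kappa}\big\}\Big).$$

*If moreover $\gamma=k^{o(1)}$, then*

$$\ln N(k,d,\kappa)=(1+o(1))\cdot\begin{cases}\ln\kappa&\text{if }\kappa\le k^d,\\ \sqrt{2d\ln k\ln\kappa}&\text{if }\kappa=k^{\omega(d)}.\end{cases}$$

The condition $\gamma\to\infty$ loses little, since for bounded $\gamma$ the size is already polynomial in $k$ and $d$. Taking $d=1$ and $\kappa=e^k$ gives $N=\exp\Theta(\sqrt{k\ln k})$, which rules out $\mathrm{poly}(k,\log\kappa)$.

A third regime appears when $k$ stays fixed and $\kappa$ grows.

**Theorem 1.4 (Few components).** *Every weighted set has an $\varepsilon$-coreset of size $(d\ln\kappa)^{O(dk^2)}/\varepsilon^2$. For fixed $k,d\ge2$,*

$$N(k,d,\kappa)=\Omega\big((\ln\kappa/\ln\ln\kappa)^{\lfloor k/2\rfloor}\big).$$

**Table 1:** Dependence on $\kappa$ for arbitrary inputs, omitting factors $\mathrm{poly}(k,d,\ln\kappa,1/\varepsilon)$.

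| Size | Reference | Lower bound |
|---|---|---|
| $\kappa^2$ | [LFKF18] | |
| $\kappa$ | [LFKF18, HSV21] | Corollary 1.3, for $\kappa\le k^d$ |
| $\exp\sqrt{2d\ln\kappa\ln 2k}$ | Theorem 1.1 | Corollary 1.3, for $\kappa=k^{\omega(d)}$ |
| $(d\ln\kappa)^{O(dk^2)}$ | Theorem 1.4 | exponent at least $\lfloor k/2\rfloor$ |

**Technique.** We follow the plan of [TWZBF22]: enclose the points in an ellipsoid, descend through nested subsets, accept a large distortion, and remove it by peeling. A point can be much more expensive than the others only if most of them lie in $k$ thin slabs that are far from it. One of these slabs then holds a $1/(2k)$ fraction of the mass, and passing to that slab shrinks the John–Löwner ellipsoid. The volume can shrink by at most $\kappa^{d/2}$ in total, so the descent stops.

The depth of the descent determines the coreset size. Early on, much mass remains and we can afford a large distortion, so we descend only into very thin slabs. The potential gains of successive steps then form an arithmetic progression. This gives both the square root and the sharp constant.

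Passing to a set with no heavy thin part is in the spirit of Wolff's two-ends reduction [Wol95]. Volume potentials are also used for outlier removal [DV04], and our rings around $k$-means centers follow [Che09].

### 1.3 Preliminaries

The input is a finite set $P\subset\mathbb R^d$ with weights $w>0$. We may assume $|P|>k$. Let $F_\theta=\sum_{x\in P}w(x)f_\theta(x)$. Unless stated otherwise, $\theta$ ranges over mixtures with at most $k$ components and condition number at most $\kappa$. For $G\succ0$, we write $E(G,z_0)=\{z:(z-z_0)^\top G(z-z_0)\le1\}$.

**Definition 1.5 (Coreset and sensitivity).** A set $C\subseteq P$ with weights $w'\ge0$ is an *$\varepsilon$-coreset* if $\big|\sum_{x\in C}w'(x)f_\theta(x)-F_\theta\big|\le\varepsilon F_\theta$ for all $\theta$. The *sensitivity* of $x$ is $\sigma(x)=\sup_\theta w(x)f_\theta(x)/F_\theta$.

**Theorem 1.6 (Sensitivity sampling [FL11, FSS20]).** *Let $s(x)\ge\sigma(x)$ be positive numbers with sum $S\geq 2$. Suppose that for every $v:P\to\mathbb R_{>0}$, the sets $\{x:v(x)f_\theta(x)\ge t\}$, over all $\theta$ and $t$, have VC dimension at most $V$. Then importance sampling based on $s$ gives, with probability $1-\delta$, an $\varepsilon$-coreset of size $O(S\varepsilon^{-2}(V\log S+\log(1/\delta)))$.*

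A class with $p$ real parameters, whose membership test uses $t$ arithmetic operations, comparisons and exponentiations, has VC dimension $O(p^2t^2)$ [AB99, Theorem 8.14]. Here $p,t=O(kd^2)$, so $V=\mathrm{poly}(k,d)$.

We can write $f_\theta(x)=\Phi(q_1(x),\dots,q_k(x))$ with $\Phi(t)=-\ln\sum_i\omega_ie^{-t_i}$. The function $\Phi$ is nondecreasing in each coordinate, and $\Phi(t)\ge\min_it_i$. By Jensen's inequality,

$$\Phi(at+b\mathbf 1)\le a\Phi(t)+b\qquad(a\ge1,\ b\ge0).\tag{1}$$

With $\rho^2=1/(2\max_i\lambda_{\max}(\Sigma_i))$, we also have $q_i(x)=\rho^2\|A_i(x-\mu_i)\|^2$ for symmetric matrices $I\preceq A_i\preceq\sqrt\kappa I$.

The following result is needed only for Theorem 1.4.

**Theorem 1.7 ([APPRS05]).** *Any finite multisets $X,Y\subset\mathbb R^D$ have submultisets $X',Y'$, each of relative size at least $2^{-(D+1)}$, such that either $\langle x,y\rangle\ge0$ on all of $X'\times Y'$ or $\langle x,y\rangle<0$ on all of $X'\times Y'$.*

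## 2 CORESETS FOR ILL-CONDITIONED MIXTURES

We first reduce sensitivity bounds to a covering problem for slabs. Sections 2.2 and 2.3 give two ways of finding a single point of low sensitivity. Section 2.4 removes such points one at a time.

### 2.1 From Mixtures to Slabs

Fix a $k$-means clustering of $P$ whose cost $D$ is at most $\alpha\geq1$ times the optimum. For a cluster $Q$ with center $o_Q$, total weight $W_Q$ and cost $D_Q$, let $r_Q^2=(D_Q+D/k)/W_Q$.

The *radius* $r(x)$ of $x\in Q$ is the smallest of $r_Q,2r_Q,4r_Q,\dots$ that is at least $\|x-o_Q\|$. Points of $Q$ with the same radius form a *ring*. Define the normalized position and the *mass* of $x$ by

$$u(x)=\frac{x-o_Q}{r(x)},\qquad\nu(x)=w(x)r(x)^2 .$$

Then $\|u(x)\|\le1$. Since $r(x)^2\le r_Q^2+4\|x-o_Q\|^2$, we have $\nu(P)\le6D$. Since $f_\theta(x)\ge\rho^2\min_i\|x-\mu_i\|^2$, we have $F_\theta\ge\rho^2D/\alpha$. Hence

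$$\rho^2\nu(P)\le6\alpha F_\theta.\tag{2}$$

We begin with the bound of [LFKF18], in our notation.

**Lemma 2.1.** *For $x\in Q$, we have $\sigma(x)\le s_0(x):=2w(x)/W_Q+48\alpha\kappa\,\nu(x)/\nu(P)$.*

*Proof.* For all $i$ and $y$, we have $q_i(x)\le2q_i(y)+2\kappa\rho^2\|x-y\|^2$. By (1), the same inequality holds for $f_\theta$. The $w$-weighted average of $\|x-y\|^2$ over $y\in Q$ is at most $2r(x)^2+2r_Q^2\le4r(x)^2$. Averaging gives $f_\theta(x)\le2F_\theta/W_Q+8\kappa\rho^2r(x)^2$. Now apply (2). ∎

**Definition 2.2 (Tests and supported points).** Let $x\in Q$, $\tau>1$ and $M>0$. A *$\tau$-test at $x$* is a function on $Q$ of the form

$$\ell(y)=a^\top u(y)+\beta/r(y),\qquad\|a\|^2\le\kappa,\qquad\ell(x)=\tau .$$

It *covers* $y$ if $|\ell(y)|\le1$. The point $x$ is *$(\tau,M)$-supported* if, for any $k$ such tests, the points $y\in Q$ with $r(y)\le r(x)$ that none of them covers have total mass at least $M$.

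Tests always exist, for example $\ell(y)=\tau r(x)/r(y)$. Thus a supported point has $M\le\nu(P)$.

**Lemma 2.3.** *If $x$ is $(\tau,M)$-supported, then $\sigma(x)\le7\alpha\tau^2\nu(x)/M$.*

*Proof.* Fix $\theta$ and let $g_i(y)=\|A_i(y-\mu_i)\|/r(y)$. If $g_i(x)\le\tau$, let $\ell_i$ be any test. Otherwise, let $v$ be the unit vector in the direction of $A_i(x-\mu_i)$ and set

$$\ell_i(y)=\frac{\tau}{g_i(x)}\cdot\frac{v^\top A_i(y-\mu_i)}{r(y)}.$$

Substituting $y=o_Q+r(y)u(y)$ shows that this is a $\tau$-test at $x$, with $a=\tau A_iv/g_i(x)$. It satisfies $|\ell_i(y)|\le\tau g_i(y)/g_i(x)$.

Let $y$ be uncovered, with $r(y)\le r(x)$. In both cases $g_i(x)^2\le\tau^2(g_i(y)^2+1)$. Equivalently,

$$q_i(x)\le\tau^2\frac{r(x)^2}{r(y)^2}\,q_i(y)+\tau^2\rho^2r(x)^2\qquad\text{for every }i.$$

The coefficient of $q_i(y)$ is at least $1$, so (1) gives

$$f_\theta(x)\le\tau^2r(x)^2\big(f_\theta(y)/r(y)^2+\rho^2\big).$$

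Averaging over these $y$ with weights $\nu(y)$ yields $f_\theta(x)\le\tau^2r(x)^2(F_\theta/M+\rho^2)$. Finally, $\rho^2\le6\alpha F_\theta/M$ by (2). ∎

### 2.2 Finding a Supported Point by Shrinking Ellipsoids

Our potential comes from the John–Löwner ellipsoid, constrained to have all semi-axes at least $\kappa^{-1/2}$. For a finite nonempty subset $U$ of the unit ball, let

$$\Psi(U)=\max\{\ln\det G:\ 0\prec G\preceq\kappa I,\ \ U\subseteq E(G,z_0)\text{ for some }z_0\}.$$

The unit ball is feasible, so $0\le\Psi(U)\le d\ln\kappa$. The maximum is attained by compactness. Passing to a subset cannot decrease $\Psi$, and passing to a thin slab increases it.

**Lemma 2.4.** *Let $\emptyset\ne U'\subseteq U$, $\|a\|^2\le\kappa$ and $H>0$. Suppose that $|a^\top z+b|\le1$ on $U'$, and that $|a^\top z+b|\ge1+H$ for some $z\in U$. Then*

$$\Psi(U')\ge\Psi(U)+\ln\frac{H^2}{4ed}.$$

*Proof.* Let $E(G,z_0)$ be optimal for $U$. On this ellipsoid, $a^\top z$ ranges over an interval of length $2\sqrt{a^\top G^{-1}a}$. Hence $a^\top G^{-1}a\ge H^2/4$.

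The function

$$\frac{d}{d+1}(z-z_0)^\top G(z-z_0)+\frac1{d+1}(a^\top z+b)^2$$

is nonnegative everywhere and at most $1$ on $U'$. Its quadratic part is $G'=(dG+aa^\top)/(d+1)\preceq\kappa I$. Completing the square gives $U'\subseteq E(G',z_1)$, where $z_1$ is its minimizer. By the matrix determinant lemma,

$$\frac{\det G'}{\det G}=\Big(\frac d{d+1}\Big)^d\Big(1+\frac{a^\top G^{-1}a}d\Big)\ge\frac{H^2}{4ed}.\qquad∎$$

Algorithm 1 moves into a heavy slab whenever this raises the potential enough. The required gain falls by $\ln2k$ after each move. Set

$$J=\Big\lceil\sqrt{2d\ln\kappa/\ln2k}\Big\rceil,\qquad L=\lceil\log_2(1+\sqrt\kappa)\rceil .$$

> **Algorithm 1: Finding a supported point**
>
> **Input:** a nonempty subset $R$ of a cluster.
>
> Set $T:=R$ and $j:=J$. Repeatedly perform the first step that applies.
>
> 1. If $T$ meets several rings and one of them holds at least a $1/(4kL)$ fraction of $\nu(T)$, restrict $T$ to that ring.
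> 2. If some set $T'=\{y\in T:|a^\top u(y)+b|\le1\}$ has $\nu(T')\ge\nu(T)/(2k)$ and $\Psi(u(T'))\ge\Psi(u(T))+j\ln2k$, set $T:=T'$ and $j:=j-1$.
> 3. Return a point $x\in T$ of largest radius.

**Lemma 2.5.** *Algorithm 1 returns a $(\tau,M)$-supported point with $\tau^2/M\le\Gamma_1/\nu(R)$, where $\Gamma_1=1600\,dkL(2k)^J$.*

*Proof.* Step 1 occurs at most once. If Step 2 occurred $J$ times, the potential would rise by at least $\frac12J(J+1)\ln2k>d\ln\kappa$, which is impossible. So the algorithm stops with $j\ge1$ and

$$\nu(T)\ge\frac{\nu(R)}{4kL(2k)^{J-j}}.$$

Set $\tau=10\sqrt{d(2k)^j}$ and $M=\nu(T)/4$. These satisfy the claimed bound on $\tau^2/M$. It remains to show that $x$ is supported.

Let $H=(\tau-3)/2$. Then $H^2\ge12.25\,d(2k)^j>4ed(2k)^j$. Since Step 2 does not apply, Lemma 2.4 gives, for $\|a\|^2\le\kappa$,

$$|a^\top u(x)+b|\ge\frac{\tau-1}2\quad\Longrightarrow\quad\nu\{y\in T:|a^\top u(y)+b|\le1\}<\frac{\nu(T)}{2k}.\tag{3}$$

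Consider a $\tau$-test $\ell=a^\top u+\beta/r$ at $x$. If $T$ lies in one ring, then $\beta/r$ is constant on $T$. By (3), the test covers mass less than $\nu(T)/(2k)$ in $T$.

Otherwise, since Step 1 does not apply, each ring holds less than a $1/(4kL)$ fraction of $\nu(T)$. Split the covered points of $T$ into two groups.

* *Points with $|\beta|/r(y)>1$.* Being covered forces $|\beta|/r(y)\le1+\sqrt\kappa$. These points therefore lie in at most $L$ rings and have mass at most $\nu(T)/(4k)$.
* *Points with $|\beta|/r(y)\le1$.* These satisfy $|a^\top u(y)|\le2$. If there is such a point, then $|\beta|/r(x)\le1$ because $r(x)$ is largest, and so $a^\top u(x)\ge\tau-1$. Applying (3) to $a/2$ and $b=0$ bounds the mass of this group by $\nu(T)/(2k)$.

Thus $k$ tests cover at most $3/4$ of the mass of $T$. Every point of $T$ has radius at most $r(x)$, so $x$ is $(\tau,M)$-supported. ∎

### 2.3 Supported Points for Few Components

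For small $k$, we combine the same potential with a Ramsey argument in the style of [APPRS05].

**Lemma 2.6.** *Every nonempty subset $R$ of a cluster contains a $(\tau,M)$-supported point with $\tau^2/M\le\Gamma_2/\nu(R)$, where $\Gamma_2=(d\ln\kappa)^{O(dk^2)}$.*

*Proof.* Put

$$\tau=10\sqrt d,\quad h=1+(d+1)\ln(10\kappa),\quad B=2^{2k(d+3)+1},\quad p=\lfloor k\log_2h\rfloor+1,\quad m=B^p .$$

Since $m=h^{O(dk^2)}$, it suffices to find a $(\tau,\nu(R)/m^2)$-supported point. Suppose there is none, and fix for each $x\in R$ a list of $k$ tests that witnesses this.

Draw $m$ independent points from $R$ with probabilities proportional to $\nu$. For an ordered pair $(x,y)$ of different draws, the probability that $r(y)\le r(x)$ and no test of $x$ covers $y$ is below $1/m^2$. So some outcome has no such pair. Sorting it by radius gives points $y_1,\dots,y_m$ and tests $\ell_{t,1},\dots,\ell_{t,k}$ at each $y_t$, such that for all $s<t$ some $\ell_{t,i}$ covers $y_s$.

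Call a set of indices an *$i$-chain* if $\ell_{t,i}$ covers $y_s$ for all $s<t$ in the set.

**Every chain has at most $h$ elements.** Relabel the points of a chain as $y_1,y_2,\dots$, and its tests as $\ell_t=a_t^\top u+\beta_t/r$. Define

$$z_s=\tfrac1{\sqrt2}\big(u(y_s),\ r(y_1)/r(y_s)\big),\qquad v_t=\sqrt2\,\big(a_t,\ \beta_t/r(y_1)\big).$$

Then $\|z_s\|\le1$ and $v_t^\top z_s=\ell_t(y_s)$. For $t\ge2$ the test $\ell_t$ covers $y_1$, so $|\beta_t|/r(y_1)\le1+\sqrt\kappa$ and $\|v_t\|^2\le10\kappa$.

Apply Lemma 2.4 in dimension $d+1$, with $10\kappa$ in place of $\kappa$ and $H=\tau-1$. Since $H^2/(4e(d+1))\ge81/(8e)>e$,

$$\Psi(\{z_1,\dots,z_{t-1}\})\ge\Psi(\{z_1,\dots,z_t\})+1 .$$

This potential lies in $[0,h-1]$, which proves the claim.

**Some chain has more than $h$ elements.** For a set $I$ of indices, let $h_i(I)$ be the size of its largest $i$-chain, and let $\Pi(I)=\prod_ih_i(I)$. We show by induction that $|I|\geq B^j$ implies $\Pi(I)\ge2^j$. The case $j=0$ is clear.

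For $j\ge1$, assume $|I|=B^j$ and split $I$ into its earlier and later halves. Each of the $2k$ quantities $1\pm\ell_{t,i}(y_s)$ is an inner product in $\mathbb R^{d+2}$ of a vector depending on $s$ and a vector depending on $t$. Apply Theorem 1.7 once for each quantity. We obtain subsets $X$ and $Y$ of the two halves, each of size at least $B^{j-1}$, such that every condition $1\pm\ell_{t,i}(y_s)\ge0$ has a constant truth value over $(s,t)\in X\times Y$.

Hence there is a single $i$ such that $\ell_{t,i}$ covers $y_s$ for all these pairs. This gives $h_i(I)\ge h_i(X)+h_i(Y)$. The other factors of $\Pi$ are monotone under inclusion, so $\Pi(I)\ge\Pi(X)+\Pi(Y)\ge2^j$.

Taking $j=p$ gives $\Pi(\{1,\dots,m\})\ge2^p>h^k$, a contradiction. ∎

### 2.4 From Supported Points to Coresets

> **Algorithm 2: Coreset for Gaussian mixtures**
>
> **Input:** $(P,w)$, $k$, $\kappa$, $\varepsilon$, and a choice of $\Gamma\in\{\Gamma_1,\Gamma_2\}$.
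>
> 1. Compute the clusters, radii and masses of Section 2.1.
> 2. For each cluster $Q$, set $R:=Q$. While $\nu(R)>\nu(Q)/\kappa$, take the point $x\in R$ given by Lemma 2.5 or Lemma 2.6 respectively, set $s(x):=7\alpha\Gamma\,\nu(x)/\nu(R)$, and delete $x$ from $R$.
> 3. Set $s(x):=s_0(x)$ for all points that were never deleted.
> 4. Sample as in Theorem 1.6.

**Lemma 2.7 (Total sensitivity).** *Algorithm 2 satisfies $s\ge\sigma$ and*

$$\sum_{x\in P}s(x)\le7\alpha k\Gamma(1+\ln\kappa)+2k+48\alpha .$$

*Proof.* The inequality $s\ge\sigma$ follows from Lemmas 2.1 and 2.3.

For every deletion in a cluster except the last, use

$$\frac{\nu(x)}{\nu(R)}\le\ln\frac{\nu(R)}{\nu(R\setminus\{x\})}.$$

These terms telescope to at most $\ln\kappa$. The last deletion has $\nu(x)/\nu(R)\le1$. The undeleted points have total mass at most $\nu(P)/\kappa$, so their values $s_0$ sum to at most $2k+48\alpha$. ∎

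With $\Gamma=\Gamma_1$, the total sensitivity is

$$O\Big(\alpha\,dk^3\ln^2\kappa\cdot\exp\sqrt{2d\ln\kappa\ln2k}\Big).$$

Using $s_0$ alone gives $2k+48\alpha\kappa$. Applying Theorem 1.6 to the smaller of the two proves the size bound of Theorem 1.1. Taking $\Gamma=\Gamma_2$ and $\alpha=1$ proves the upper bound of Theorem 1.4.

**Time complexity.** We count arithmetic operations. The $k$-means++ algorithm [AV07] gives $\alpha=O(\log2k)$ with probability $0.99$ in time $O(nkd)$. A first round of sampling with $s_0$ leaves $n'=\mathrm{poly}(k,d,\kappa,1/\varepsilon)$ points. We apply the construction to these points, using error $\varepsilon/3$ in both rounds.

Slabs cut out $(n')^{O(d)}$ subsets, which can be enumerated within the same time bound. The value $\Psi(U)$ is the optimum of the convex program

$$\max\ 2\ln\det A\quad\text{subject to}\quad0\prec A\preceq\sqrt\kappa I,\quad\|Az+b\|\le1\ \ (z\in U).$$

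Additive accuracy $0.01$ suffices. Indeed, the proof of Lemma 2.5 has slack $\frac J2\ln2k$ in the termination argument and slack $\ln(12.25/(4e))>0.1$ in (3). This completes the proof of Theorem 1.1.

## 3 LOWER BOUNDS

We construct sets in which each point can be made to carry most of the loss.

**Definition 3.1 (Isolable set).** A finite set $P$ is *isolable* if for each $x\in P$ there is a function

$$\varphi_x(y)=\min_i\,(y-\mu_i)^\top\Sigma_i^{-1}(y-\mu_i),$$

with at most $k$ terms and diagonal matrices $I\preceq\Sigma_i\preceq\kappa I$, such that the following holds. The matrix $(\varphi_x(y))_{x,y\in P}$ has diagonal entries at least $1$, and its off-diagonal entries sum to at most $1/8$ in every row and every column.

**Lemma 3.2.** *If an isolable set of $n$ points exists, then $N(k,d,\kappa)\ge n/2$. Moreover, any data structure that approximates every $F_\theta$ within a factor $1\pm\frac12$ needs $\Omega(n)$ bits on some input.*

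*Proof.* The input is the dilated set $tP$ with unit weights. Let $\theta_x$ be the equal-weight mixture with means $t\mu_i$ and covariances $\Sigma_i$, taken from $\varphi_x$. As $t\to\infty$,

$$e_{xy}:=2t^{-2}f_{\theta_x}(ty)\longrightarrow\varphi_x(y).$$

Fix $t$ so large that $e_{xx}\ge0.9$ and all off-diagonal row and column sums are at most $0.15$.

Let $(C,w')$ be a $\frac12$-coreset, indexed by points of $P$. Querying a single Gaussian whose mean tends to infinity shows that $\sum_yw'(y)\le1.5n$. Each $x\notin C$ must satisfy $\sum_{y\in C}w'(y)e_{xy}\ge0.45$. Summing over these $x$ and using the column sums gives

$$0.45\,|P\setminus C|\le0.15\cdot1.5n .$$

Hence $|C|\ge n/2$.

For the second claim, consider any subset of $tP$. Its normalized loss under $\theta_x$ is at least $0.9$ if it contains $tx$, and at most $0.15$ otherwise. The data structure therefore determines the subset, and there are $2^n$ subsets. ∎

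### 3.1 Many Components

We use a Cantor-type set whose levels cycle through the coordinates. Hierarchical sets on the line were used for lower bounds with weighted centers in [Har06]. Here the available range of scales is limited by $\kappa$, so we choose the gap at each level according to the number of points below that level.

*Proof of Theorem 1.2.* Let $b=\lfloor k/(4J)\rfloor\ge2$. For $1\le j\le J$, let $e(j)$ be the standard basis vector whose index is congruent to $j$ modulo $d$. Define the nondecreasing step lengths

$$s_j=1\quad(j\le d),\qquad s_j=k^{1+j/2}s_{j-d}\quad(j>d),$$

and let $\Lambda=k^{J+2}s_J^2$. The points are

$$x(a)=\sum_{j=1}^Ja_js_je(j),\qquad a\in\{0,\dots,b-1\}^J .$$

Since $bs_{j-d}\le s_j$, induction shows that the levels $j,j-d,j-2d,\dots$ together contribute at most $bs_j$ to their coordinate.

**The queries.** Fix $a$. For each level $j$ and digit $v\ne a_j$, take a component with mean $x(a)+(v-a_j)s_je(j)$. Its variance is $s_j^2$ along $e(j)$ and $\Lambda$ along all other axes. There are $J(b-1)\le k$ components. Each quadratic form equals $(v-a_j)^2\ge1$ at $x(a)$.

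Let $a'\ne a$, and let $j$ be the highest level at which they differ. The difference between $x(a')$ and the mean of component $(j,a'_j)$ involves only levels below $j$. Along $e(j)$ it is zero if $j\le d$, and otherwise has magnitude at most $bs_{j-d}\le s_jk^{-j/2}/(4J)$. It has at most $J$ other nonzero coordinates, each of magnitude at most $bs_J$. Therefore

$$\varphi_{x(a)}(x(a'))\le\frac{k^{-j}}{16J^2}+\frac{Jb^2s_J^2}{\Lambda}\le\frac{k^{-j}}{8J}.$$

In particular, the $b^J$ points are distinct. Each row or column has at most $b^j\le k^j$ entries whose highest differing level is $j$. All off-diagonal sums are thus at most $1/8$.

**The condition number.** All variances lie in $[1,\Lambda]$, so we need $\log_k\Lambda\le c$. Put $y=J+2$. If $y\le\min\{c,d\}$, then $s_J=1$ and $\log_k\Lambda=y\le c$. Otherwise $y\le\sqrt{2dc+4d^2}-2d$, and

$$\log_k\Lambda\le y+\sum_{t\ge0}\max\{y-td,0\}\le2y+\frac{y^2}{2d}\le c .$$

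The set is isolable, and Lemma 3.2 applies. ∎

*Proof of Corollary 1.3.* Note that $\gamma\ln k=\min\{\ln\kappa,\sqrt{2d\ln k\ln\kappa}\}$. The hypotheses give $k\to\infty$ and $c\le\max\{\gamma,\gamma^2\}\le k^2$. The prefactor in Theorem 1.1 is then $k^{O(1)}$, so $\ln N\le(1+o(1))\gamma\ln k$.

For the lower bound, $y=0.4\gamma$ satisfies $2y+y^2/(2d)\le c$. Hence $0.4\gamma\le\gamma_-\le\gamma$. Theorem 1.2 with $J=\lfloor\gamma_-\rfloor-2$ gives

$$\ln N\ge(1-o(1))\,\gamma_-\ln(k/\gamma).$$

This proves the first claim. For the second, $\ln(k/\gamma)=(1-o(1))\ln k$. If $c\le d$, then $\gamma_-=\gamma=c$. If $c/d\to\infty$, then $\gamma=\sqrt{2dc}$ and $\gamma_-\ge\gamma-2d=(1-o(1))\gamma$. ∎

### 3.2 Few Components

In the plane, two components suffice for each level. We iterate the exponentially spaced configuration of Har-Peled [Har04].

*Proof of the lower bound in Theorem 1.4.* We work in the first two coordinates and use variance $1$ in the others. Let $J=\lfloor k/2\rfloor$. For an integer $b\ge2$, put

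$$g=8b^{J/2},\qquad s_j=g^{(b+1)j},\qquad\Lambda=s_{J+1}^2,\qquad v_j(t)=s_j\,(g^t,\ g^{b+1-t}).$$

The points are $x(a)=\sum_{j=1}^Jv_j(a_j)$ for $a\in\{1,\dots,b\}^J$.

Given $a$, take two components for each level $j$, both with mean $\sum_{l>j}v_l(a_l)$. Their standard deviations along the two axes are

$$(s_jg^{a_j},\ \sqrt\Lambda)\qquad\text{and}\qquad(\sqrt\Lambda,\ s_jg^{b+1-a_j}).$$

All vectors $v_l(t)$ have positive coordinates, so every quadratic form is at least $1$ at $x(a)$.

Let $j$ be the highest level at which $a'$ differs from $a$, and suppose $a'_j<a_j$. The levels below $j$ contribute at most $2s_j/g\le s_j$ to each coordinate. So $x(a')$ differs from the level-$j$ mean by at most $2s_jg^{a_j-1}$ in the first coordinate and at most $2s_Jg^b$ in the second. The first component of level $j$ gives

$$\varphi_{x(a)}(x(a'))\le\frac8{g^2}=\frac1{8b^J}.$$

If $a'_j>a_j$, the second component gives the same bound.

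The set is therefore isolable when $\Lambda\le\kappa$. Since $\ln\Lambda=O(k^2b\ln b)$, for fixed $k$ we may take $b=\Theta(\ln\kappa/\ln\ln\kappa)$. Now apply Lemma 3.2. ∎

## 4 APPLICATIONS

**Mixtures of any shape.** As in [FKW19], suppose that the data are bounded and the covariances are bounded only from below. The following bound needs no integrality and does not depend on $n$. It is subexponential in $d$ whenever $\ln\Delta\cdot\ln2k=o(d)$.

**Theorem 4.1 (Coresets under a variance floor).** *Fix $\lambda>1/(2\pi)$ and let $\xi=\frac12\ln(2\pi\lambda)$. Suppose that $P$ lies in a ball of radius $\Delta$, and put $\kappa=\max\{8,\Delta^2/(2\lambda\xi)\}$. Then a weighted subset of $P$ approximates, within a factor $1\pm\varepsilon$, the negative log-likelihood of every $k$-component mixture with all $\Sigma_i\succeq\lambda I$. Its size satisfies the upper bounds of Theorems 1.1 and 1.4.*

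*Proof.* Treat $P$ as one cluster around the center of the ball, with $r(x)=r_Q=\Delta$. Set $\rho^2=\xi/\Delta^2$ and $A_i=\Sigma_i^{-1/2}/(\sqrt2\rho)$. Then $A_i\preceq\sqrt\kappa I$.

The loss is now $\Phi(q_1,\dots,q_k)-\ln Z$, and $-\ln Z\ge\xi>0$. Hence $\Phi-\ln Z$ is monotone and satisfies (1). The total loss is at least $\xi\sum_xw(x)=\rho^2\nu(P)$, so (2) holds with $\alpha=1$. The VC bound is unchanged. Section 2 used $A_i\succeq I$ only to prove (2), so the remaining arguments apply as written. ∎

**Hard assignments.** For $c_i\ge0$, the function $\Phi(t)=\min_i(t_i+c_i)$ is monotone, is at least $\min_it_i$, and satisfies (1). The VC bound also holds. Our upper bounds therefore apply to clustering with a separate Mahalanobis distance and a separate penalty for each cluster. The lower bounds apply as well, by taking $c_i=0$.

## 5 CONCLUSIONS AND FUTURE WORK

We have identified three regimes for the size of Gaussian mixture coresets. With many components, the size is essentially linear in $\kappa$ up to $\kappa=k^d$. Well beyond that point it grows as $\exp\big((1+o(1))\sqrt{2d\ln k\ln\kappa}\big)$. For fixed $k$ and $d$ it is polylogarithmic.

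Some gaps remain. Our bounds do not give the leading constant in the transition range $\kappa=k^{\Theta(d)}$ above $k^d$. For fixed $k$, the exponent of $\ln\kappa$ is only located between $\lfloor k/2\rfloor$ and $O(dk^2)$. We have not optimized the polynomial prefactor. Finally, our search for a heavy slab takes time exponential in $d$, and it would be useful to obtain the same sizes in polynomial time.
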